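# A Short Proof of Universality for the Elastic Net Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat{\boldsymbol x}$ be the elastic net estimate of $\boldsymbol x_0\in\mathbb R^n$ from $\boldsymbol y=\boldsymbol A\boldsymbol x_0+\boldsymbol w$. Montanari and Nguyen proved that if $\boldsymbol A\in\mathbb R^{m\times n}$ has i.i.d. entries with more than four moments and $m/n\to\delta>0$, then the normalized error of $\hat{\boldsymbol x}$ has an explicit limit that does not depend on the law of the entries. We give a short direct proof. It makes no comparison with a Gaussian matrix, and it uses no message passing, no Gaussian min-max theorem and no bound on the norm of $\boldsymbol A$. It rests on one deterministic perturbation estimate and the classical central limit theorem. The hypotheses also become weaker: for entries with a fixed law, finite variance is enough.

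## 1 Background and Main Result

A signal $\boldsymbol x_0\in\mathbb R^n$ is measured through a matrix $\boldsymbol A\in\mathbb R^{m\times n}$ with noise $\boldsymbol w\in\mathbb R^m$, giving

$$\boldsymbol y=\boldsymbol A\boldsymbol x_0+\boldsymbol w .$$

For $\lambda,\rho>0$, the elastic net estimate [ZH05] of the signal is

$$\hat{\boldsymbol x}=\operatorname*{argmin}_{\boldsymbol x\in\mathbb R^n}\Big[\frac12\|\boldsymbol A\boldsymbol x-\boldsymbol y\|_2^2+\lambda\|\boldsymbol x\|_1+\frac\rho2\|\boldsymbol x\|_2^2\Big]. \tag{1}$$

Montanari and Nguyen [MN17] found its asymptotic error for random $\boldsymbol A$ and showed that the answer is *universal*, that is, the same for a large class of entry distributions. Their proof has two halves. One solves the Gaussian case, using the state evolution theorem for approximate message passing (AMP) [BM11] and a calibration of the AMP parameters. The other transfers the answer to general matrices by swapping entries one at a time in a perturbed, discretized and smoothed version of the optimal cost.

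The proof given here needs neither half. We work with the given matrix throughout and derive the limiting equations from the optimality conditions of (1). The Gaussian variable in the answer arises as the limit of a sum of independent terms, which is why the answer is universal.

### 1.1 Mathematical conventions

Vectors and matrices are in boldface. An unmarked norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\boldsymbol e_k$ for a coordinate vector, $\mathbb I$ for an indicator and $\mathcal W_2$ for the quadratic Wasserstein distance. Soft thresholding is $\eta(x;t)=\operatorname{sign}(x)(|x|-t)_+$.

The symbol $o_P(1)$ denotes a quantity tending to zero in probability as $n\to\infty$. Constants $C$ may change from line to line. They never depend on $n$, on a coordinate index, or on the realization of $\boldsymbol A$.

The limit is described by independent scalar variables $X_0$, $W$ and $Z\sim\mathcal N(0,1)$, which are independent of $\boldsymbol A$. The symbols $\mathsf E,\mathsf P$ refer to these three variables only, and $\mathbb E$ refers to all other randomness.

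A function $F:\mathbb R^d\to\mathbb R$ is *pseudo-Lipschitz* if $|F(\boldsymbol p)-F(\boldsymbol q)|\le L(1+\|\boldsymbol p\|+\|\boldsymbol q\|)\|\boldsymbol p-\boldsymbol q\|$ for some $L$ and all $\boldsymbol p,\boldsymbol q$. For random vectors $\boldsymbol p,\boldsymbol q$ on any probability space, Cauchy–Schwarz then gives

$$\|F(\boldsymbol p)-F(\boldsymbol q)\|_{L^1}\le L\big(1+\|\boldsymbol p\|_{L^2}+\|\boldsymbol q\|_{L^2}\big)\|\boldsymbol p-\boldsymbol q\|_{L^2}. \tag{2}$$

We also apply this to empirical averages, such as $\psi_{\rm av}(\boldsymbol x,\boldsymbol x_0)=\frac1n\sum_j\psi(x_j,x_{0,j})$.

### 1.2 Main result

The problems are indexed by $n$, with $m/n\to\delta\in(0,\infty)$. There are two hypotheses.

- **(H1)** The vectors $\boldsymbol x_0$ and $\boldsymbol w$ are deterministic. Their empirical distributions converge in $\mathcal W_2$ to the laws of $X_0$ and $W$, where $\mathsf EX_0^2<\infty$ and $\mathsf EW^2=\sigma^2\in(0,\infty)$.
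- **(H2)** The entries of $\boldsymbol A$ are independent, with mean $0$ and variance $1/m$. The variables $mA_{ij}^2$, taken over all $i,j,n$, are uniformly integrable.

The limit is expressed through the equations

$$\tau_*^2=\sigma^2+\frac1\delta\,\mathsf E\Big[\Big(\frac{\eta(X_0+\tau_*Z;\alpha\tau_*)}{1+\gamma}-X_0\Big)^2\Big], \tag{3}$$

$$\lambda=\alpha\tau_*\Big(1-\frac{\mathsf P(|X_0+\tau_*Z|\ge\alpha\tau_*)}{\delta(1+\gamma)}\Big), \tag{4}$$

$$\rho=\frac{\lambda\gamma}{\alpha\tau_*}. \tag{5}$$

**Theorem 1.** *Let $\lambda,\rho>0$ and assume (H1) and (H2). Equations (3)–(5) have exactly one solution $(\tau_*,\alpha,\gamma)\in(0,\infty)^3$. For every pseudo-Lipschitz $\psi:\mathbb R^2\to\mathbb R$,*

$$\psi_{\rm av}(\hat{\boldsymbol x},\boldsymbol x_0)\longrightarrow\mathsf E\,\psi\Big(\frac{\eta(X_0+\tau_*Z;\alpha\tau_*)}{1+\gamma},\,X_0\Big)\quad\text{in probability.} \tag{6}$$

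This contains [MN17, Theorem 1]. That theorem assumes $\mathcal W_{10}$ convergence for the signal, $\mathcal W_4$ convergence for the noise, and i.i.d. entries with $\mathbb E|\sqrt mA_{ij}|^p$ bounded for some $p>4$. (When the law varies with $n$, this bound is understood uniformly in $n$, as in the proof there. Otherwise $\boldsymbol A$ could vanish with high probability.) Hypothesis (H2) already follows from such a bound with $p>2$. It also holds if the $\sqrt mA_{ij}$ are i.i.d. with any fixed law of mean zero and variance one.

The proof places the error and the residual in one vector $\boldsymbol z$. After the penalty is smoothed, the optimality conditions read $\varphi(\boldsymbol b+\boldsymbol z)+\boldsymbol S\boldsymbol z=\boldsymbol 0$, where $\varphi$ acts coordinatewise with slope bounded below and $\boldsymbol S$ is skew-symmetric. Any approximate solution of such an equation is close to the exact one, however large $\boldsymbol S$ may be. We build an approximate solution by removing one row or column of $\boldsymbol A$ and restoring it to first order. This expresses the corresponding coordinate of $\boldsymbol z$ through a sum of independent variables. Averaging over coordinates gives four approximate scalar equations. They say that the gradient of a strongly convex functional is small, and this identifies the limit.

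As in [MN17], the assumption $\rho>0$ is essential to the argument.

### 1.3 Related literature

For Gaussian matrices, formulas like (6) were obtained by AMP [BM12] and by the Gaussian min-max theorem [TAH18]. The universality proofs in [MN17], [PH17] and [HS23] combine one of these tools with a comparison to the Gaussian model, an approach used earlier for the optimal cost in [KM11]. Dudeja, Sen and Lu [DSL22] reach other matrix ensembles by analyzing first-order algorithms. Two recent papers treat general nonsmooth penalties. Bellec [Bel26] compares leave-one-out and mean-field corrections for Gaussian designs. Zhang, Louart, Tiomoko and Liao [ZLTL26] use a Hamilton–Jacobi interpolation, assuming a Poincaré inequality for the data and a loss of bounded slope. Neither covers Theorem 1.

Our argument is a form of the cavity method [MPV87], which is applied heuristically to penalized regression in [RMS15]. The closest rigorous work is El Karoui's [EK13, EK18] on ridge-penalized regression with a smooth loss. We take two ideas from it: checking a first-order leave-one-out guess by strong convexity, and tracking the trace of an inverse Hessian. That work analyzes the removal of an observation and of a predictor separately, and it assumes concentration properties of the design. Here one lemma handles both removals, and concentration of the scalar parameters is not needed in advance.

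Three other ingredients are borrowed. The functional (7), and its use to prove that the limiting equations have a unique solution, come from Celentano, Montanari and Wei [CMW23, Section A.3], who also smooth the $\ell_1$ norm; see [BK23] for extensions. Writing optimality conditions as a monotone map plus a skew matrix is standard in optimization [BC11]. The second-moment computation (27) is a familiar device from Stein's method, in the spirit of [Cha10]. The contribution of this paper is to combine these ideas into a short proof that works under (H2).

### 1.4 Outline

Section 2 deduces Theorem 1 from a law of large numbers, Proposition 4, which is proved in Section 3. Section 4 proves two elementary lemmas. Section 5 states the two textbook theorems that we quote.

## 2 Proof of Theorem 1

### 2.1 Smoothing of the Penalty

For $\epsilon\in[0,1]$ put

$$r_\epsilon(x)=\lambda\sqrt{x^2+\epsilon^2}+\frac\rho2x^2 ,$$

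and let $\hat{\boldsymbol x}^\epsilon$ minimize $\frac12\|\boldsymbol A\boldsymbol x-\boldsymbol y\|^2+\sum_jr_\epsilon(x_j)$. Thus $\hat{\boldsymbol x}^0=\hat{\boldsymbol x}$.

The limiting problem lives on the Hilbert space $L^2$ of square-integrable functions $H$ of $(X_0,Z)$. Define

$$\mathcal T(H)=\Big(\sigma^2+\frac{\mathsf EH^2}{\delta}\Big)^{1/2},\qquad \mathcal B(H)=\Big(\mathcal T(H)-\frac{\mathsf E[ZH]}{\delta}\Big)_+,$$

$$\mathcal E_\epsilon(H)=\frac\delta2\,\mathcal B(H)^2+\mathsf E\,r_\epsilon(X_0+H). \tag{7}$$

The function $\mathcal T$ is convex, and it is differentiable because $\sigma>0$. Hence the first term of (7) is convex and differentiable, with gradient

$$\mathcal B(H)\Big(\frac{H}{\mathcal T(H)}-Z\Big). \tag{8}$$

So $\mathcal E_\epsilon$ is continuous and $\rho$-strongly convex, and it has a unique minimizer $H^\epsilon$.

**Proposition 2.** *For $\epsilon\in(0,1]$ and pseudo-Lipschitz $\psi$,*

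$$\psi_{\rm av}(\hat{\boldsymbol x}^\epsilon,\boldsymbol x_0)=\mathsf E\,\psi(X_0+H^\epsilon,X_0)+o_P(1). \tag{9}$$

The minimizer for $\epsilon=0$ is computed in Section 4.1.

**Lemma 3.** *Equations (3)–(5) have exactly one positive solution, and for this solution $X_0+H^0=\eta(X_0+\tau_*Z;\alpha\tau_*)/(1+\gamma)$.*

*Proof of Theorem 1.* Suppose that $f,\tilde f$ are $\rho$-strongly convex, with minimizers $x,\tilde x$. Both $f(\tilde x)-f(x)$ and $\tilde f(x)-\tilde f(\tilde x)$ are at least $\frac\rho2\|x-\tilde x\|^2$. Adding gives $\rho\|x-\tilde x\|^2\le(\tilde f-f)(x)-(\tilde f-f)(\tilde x)$. Since $0\le r_\epsilon-r_0\le\lambda\epsilon$, it follows that

$$\frac1n\|\hat{\boldsymbol x}^\epsilon-\hat{\boldsymbol x}\|^2\le\frac{\lambda\epsilon}\rho,\qquad\|H^\epsilon-H^0\|_{L^2}^2\le\frac{\lambda\epsilon}\rho . \tag{10}$$

Comparing the costs of $\hat{\boldsymbol x}$ and $\boldsymbol x_0$ in (1) shows that $\|\hat{\boldsymbol x}\|^2\le Cn$. By (2) and (10), replacing $\epsilon$ by $0$ changes the average and the expectation in (9) by at most $C\sqrt\epsilon$, with $C$ independent of $\epsilon$. Let $n\to\infty$, then $\epsilon\to0$, and apply Lemma 3. □

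### 2.2 Proof of Proposition 2

Fix $\epsilon>0$; constants may now depend on it. Split the coordinates of $\mathbb R^{n+m}$ into a block $I_1$ indexing the columns of $\boldsymbol A$ and a block $I_2$ indexing its rows. For $a\in\{1,2\}$, let $\bar a=3-a$ label the other block. Put

$$\boldsymbol z=\begin{pmatrix}\hat{\boldsymbol x}^\epsilon-\boldsymbol x_0\\ \boldsymbol A\hat{\boldsymbol x}^\epsilon-\boldsymbol y\end{pmatrix},\qquad \boldsymbol b=\begin{pmatrix}\boldsymbol x_0\\ \boldsymbol w\end{pmatrix},\qquad \boldsymbol S=\begin{pmatrix}\boldsymbol 0&\boldsymbol A^T\\-\boldsymbol A&\boldsymbol 0\end{pmatrix}.$$

Let $\varphi_1=r_\epsilon'$ and $\varphi_2(t)=t$, and let $\varphi$ act as $\varphi_a$ on each coordinate in $I_a$. With $c=\min(\rho,1)$,

$$\varphi_a(0)=0,\qquad c\le\varphi_a'\le C,\qquad|\varphi_a''|\le C. \tag{11}$$

The optimality condition for $\hat{\boldsymbol x}^\epsilon$ and the identity $\boldsymbol y=\boldsymbol A\boldsymbol x_0+\boldsymbol w$ are the two blocks of the equation

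$$\boldsymbol\Gamma(\boldsymbol z)=\boldsymbol 0,\qquad\text{where }\ \boldsymbol\Gamma(\boldsymbol u)=\varphi(\boldsymbol b+\boldsymbol u)+\boldsymbol S\boldsymbol u. \tag{12}$$

Since $\boldsymbol S$ is skew-symmetric, $\langle\boldsymbol\Gamma(\boldsymbol u)-\boldsymbol\Gamma(\boldsymbol z),\boldsymbol u-\boldsymbol z\rangle\ge c\|\boldsymbol u-\boldsymbol z\|^2$. Therefore

$$c\,\|\boldsymbol u-\boldsymbol z\|\le\|\boldsymbol\Gamma(\boldsymbol u)\|\qquad\text{for every }\boldsymbol u. \tag{13}$$

Let $\boldsymbol D=\operatorname{diag}(\varphi'(\boldsymbol b+\boldsymbol z))$. Skew-symmetry also gives $\langle(\boldsymbol D+\boldsymbol S)\boldsymbol u,\boldsymbol u\rangle\ge c\|\boldsymbol u\|^2$. So $\boldsymbol J=(\boldsymbol D+\boldsymbol S)^{-1}$ exists and satisfies $\langle\boldsymbol u,\boldsymbol J\boldsymbol u\rangle\ge c\|\boldsymbol J\boldsymbol u\|^2$. Together with (13) at $\boldsymbol u=\boldsymbol 0$, this shows that for *every* matrix $\boldsymbol A$,

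$$\|\boldsymbol z\|\le C\sqrt m,\qquad\|\boldsymbol J\|\le1/c,\qquad\langle\boldsymbol u,\boldsymbol J\boldsymbol u\rangle\ge0\ \text{ for all }\boldsymbol u. \tag{14}$$

We track four random numbers, all in $[0,C]$ by (14):

$$\nu_a=\Big(\frac1m\sum_{l\in I_a}z_l^2\Big)^{1/2},\qquad\kappa_a=\frac1m\sum_{l\in I_a}J_{ll},\qquad a=1,2.$$

For $b,\xi\in\mathbb R$ and $\kappa\ge0$, let $g_a(b,\xi,\kappa)$ be the unique root $t$ of the scalar equation

$$\varphi_a(b+t)+\kappa t=\xi .$$

Its derivative in $\xi$ is $g_a'=1/(\varphi_a'(b+g_a)+\kappa)$. Its derivatives in $b$ and $\kappa$ are $-\varphi_a'(b+g_a)g_a'$ and $-g_ag_a'$, and $g_a(0,0,\kappa)=0$. By (11), the triple $G_a(b,\xi,\kappa)=(b,g_a,g_a')$ therefore satisfies

$$\|\partial_bG_a\|+\|\partial_\xi G_a\|\le C,\qquad\|G_a\|+\|\partial_\kappa G_a\|\le C(1+|b|+|\xi|). \tag{15}$$

The next result says that each block behaves like this scalar model, with a Gaussian input and with parameters supplied by the other block. Write $Y_1=X_0$ and $Y_2=W$.

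**Proposition 4.** *For $a\in\{1,2\}$ and pseudo-Lipschitz $F:\mathbb R^3\to\mathbb R$,*

$$\frac1{|I_a|}\sum_{l\in I_a}F(b_l,z_l,J_{ll})=\mathsf E\,F\big(G_a(Y_a,\nu_{\bar a}Z,\kappa_{\bar a})\big)+o_P(1). \tag{16}$$

The expectation on the right is still random, since it depends on $\boldsymbol A$ through $\nu_{\bar a}$ and $\kappa_{\bar a}$.

*Proof of Proposition 2.* Write $\simeq$ for equality up to $o_P(1)$. Let $H=g_1(X_0,\nu_2Z,\kappa_2)$. This is a random element of $L^2$ with $\|H\|_{L^2}\le C$, and Gaussian integration by parts gives $\mathsf E[ZH]=\nu_2\,\mathsf E\,g_1'(X_0,\nu_2Z,\kappa_2)$. On the other block, $g_2(b,\xi,\kappa)=(\xi-b)/(1+\kappa)$. Applying (16) to the averages of $z_l^2$ and $J_{ll}$ over each block, we get

$$\nu_1^2\simeq\frac{\mathsf EH^2}\delta,\qquad\nu_2\kappa_1\simeq\frac{\mathsf E[ZH]}\delta,\qquad\nu_2^2\simeq\frac{\sigma^2+\nu_1^2}{(1+\kappa_1)^2},\qquad\kappa_2\simeq\frac1{1+\kappa_1}. \tag{17}$$

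The first and third relations give $\mathcal T(H)\simeq\nu_2(1+\kappa_1)$. The second then gives $\mathcal B(H)\simeq\nu_2$, and the fourth gives $\kappa_2\mathcal T(H)\simeq\nu_2$. Since $\mathcal T(H)\ge\sigma$, we also have $\mathcal B(H)/\mathcal T(H)\simeq\kappa_2$.

By the definition of $H$, we have $r_\epsilon'(X_0+H)=\nu_2Z-\kappa_2H$. Hence, by (8),

$$\nabla\mathcal E_\epsilon(H)=\Big(\frac{\mathcal B(H)}{\mathcal T(H)}-\kappa_2\Big)H+\big(\nu_2-\mathcal B(H)\big)Z .$$

Both coefficients are $o_P(1)$. Strong convexity now yields

$$\rho\,\|H-H^\epsilon\|_{L^2}\le\|\nabla\mathcal E_\epsilon(H)\|_{L^2}=o_P(1).$$

Finally, (16) with $a=1$, followed by (2), gives

$$\psi_{\rm av}(\hat{\boldsymbol x}^\epsilon,\boldsymbol x_0)=\frac1n\sum_{l\in I_1}\psi(b_l+z_l,b_l)\simeq\mathsf E\,\psi(X_0+H,X_0)\simeq\mathsf E\,\psi(X_0+H^\epsilon,X_0).\qquad\square$$

## 3 Proof of Proposition 4

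### 3.1 Removal of One Row or Column

This subsection is deterministic. Fix $k\in I_a$, and let $\boldsymbol A^\circ$ be $\boldsymbol A$ with the column or row indexed by $k$ set to zero. A superscript $\circ$ marks any object computed from $\boldsymbol A^\circ$ with the same $\boldsymbol x_0$ and $\boldsymbol w$. The bounds (14) hold for these objects too.

The vector $\boldsymbol s=\boldsymbol S\boldsymbol e_k$ is supported on $I_{\bar a}$, where it equals the removed column or row up to sign. We have

$$\boldsymbol S=\boldsymbol S^\circ+\boldsymbol s\boldsymbol e_k^T-\boldsymbol e_k\boldsymbol s^T. \tag{18}$$

Define

$$\xi=\langle\boldsymbol s,\boldsymbol z^\circ\rangle,\qquad\boldsymbol v=\boldsymbol J^\circ\boldsymbol s,\qquad\chi=\langle\boldsymbol s,\boldsymbol v\rangle\ge0,\qquad R=1+|b_k|+|\xi| ,$$

and abbreviate $\boldsymbol\omega_l=(b_l,z_l,J_{ll})$. The equations defining $\boldsymbol z^\circ$ and $\boldsymbol v$ are

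$$\boldsymbol S^\circ\boldsymbol z^\circ=-\varphi(\boldsymbol b+\boldsymbol z^\circ),\qquad\boldsymbol S^\circ\boldsymbol v=\boldsymbol s-\boldsymbol D^\circ\boldsymbol v. \tag{19}$$

Row $k$ and column $k$ of $\boldsymbol S^\circ$ vanish, and $s_k=0$. So (19) gives $z_k^\circ=-b_k$ and $v_k=0$.

**Lemma 5.** *For every matrix $\boldsymbol A$ and every $k\in I_a$,*

$$\|\boldsymbol\omega_k\|+\|\boldsymbol z-\boldsymbol z^\circ\|\le CR,\qquad\|\boldsymbol J-\boldsymbol J^\circ\|_F\le C(R+\|\boldsymbol s\|), \tag{20}$$

$$\|\boldsymbol\omega_k-G_a(b_k,\xi,\chi)\|\le CR^2\big(\|\boldsymbol v\|_4+\|\boldsymbol v\|_4^2\big). \tag{21}$$

*Proof.* For $t\in\mathbb R$, let $\boldsymbol u(t)$ be the vector $\boldsymbol z^\circ-t\boldsymbol v$ with its $k$-th coordinate replaced by $t$. By (18),

$$\boldsymbol S\boldsymbol u(t)=\boldsymbol S^\circ\boldsymbol z^\circ-t\boldsymbol S^\circ\boldsymbol v+t\boldsymbol s-(\xi-t\chi)\boldsymbol e_k .$$

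So coordinate $k$ of $\boldsymbol\Gamma(\boldsymbol u(t))$ is $\varphi_a(b_k+t)+\chi t-\xi$. By (19), each coordinate $l\ne k$ equals

$$\varphi(b_l+z_l^\circ-tv_l)-\varphi(b_l+z_l^\circ)+tv_l\,\varphi'(b_l+z_l^\circ).$$

This is a Taylor remainder, of absolute value at most $Ct^2v_l^2$. Thus (13) gives

$$c\,\|\boldsymbol z-\boldsymbol u(t)\|\le\big|\varphi_a(b_k+t)+\chi t-\xi\big|+Ct^2\|\boldsymbol v\|_4^2 . \tag{22}$$

First take $t=0$. Then $\|\boldsymbol z-\boldsymbol u(0)\|\le CR$. The vector $\boldsymbol u(0)=\boldsymbol z^\circ+b_k\boldsymbol e_k$ has $k$-th coordinate zero, and $|J_{kk}|\le1/c$, so the first bound in (20) follows. It implies $\|\boldsymbol D-\boldsymbol D^\circ\|_F\le CR$. The second bound then follows from (14), (18) and

$$\boldsymbol J-\boldsymbol J^\circ=\boldsymbol J(\boldsymbol D^\circ-\boldsymbol D+\boldsymbol S^\circ-\boldsymbol S)\boldsymbol J^\circ .$$

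Next take $t=g_a(b_k,\xi,\chi)$. The first term on the right of (22) vanishes, and $|t|\le CR$ by (15). Hence

$$|z_k-t|\le CR^2\|\boldsymbol v\|_4^2. \tag{23}$$

It remains to estimate $J_{kk}$. By (18) and (19),

$$(\boldsymbol D+\boldsymbol S)(\boldsymbol e_k-\boldsymbol v)=(D_{kk}+\chi)\boldsymbol e_k-(\boldsymbol D-\boldsymbol D^\circ)\boldsymbol v .$$

Multiply by $\boldsymbol J$ and read off coordinate $k$. Since $\boldsymbol D-\boldsymbol D^\circ$ is diagonal,

$$\big|1-(D_{kk}+\chi)J_{kk}\big|\le C\|\boldsymbol D-\boldsymbol D^\circ\|_F\|\boldsymbol v\|_\infty\le CR\|\boldsymbol v\|_4 .$$

Here $D_{kk}+\chi=\varphi_a'(b_k+z_k)+\chi\ge c$, and its reciprocal is within $C|z_k-t|$ of $g_a'(b_k,\xi,\chi)$. With (23), this proves (21). □

### 3.2 Averaging over the Removed Index

The distribution of the entries is used only through the following standard facts about linear and quadratic forms. They are proved in Section 4.2.

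**Lemma 6.** *Fix $K<\infty$ and a positive sequence $\zeta_n\to0$, and let $\boldsymbol s=\boldsymbol S\boldsymbol e_k$. The following hold uniformly over $k\in I_a$, deterministic vectors $\boldsymbol u$ with $\|\boldsymbol u\|\le K\sqrt m$, and deterministic square matrices $\boldsymbol M$ with $\|\boldsymbol M\|\le K$.*

*(a) The variables $\langle\boldsymbol s,\boldsymbol u\rangle^2$ are uniformly integrable.*

*(b) Both $\|\boldsymbol M\boldsymbol s\|_4$ and $\langle\boldsymbol s,\boldsymbol M\boldsymbol s\rangle-\frac1m\sum_{l\in I_{\bar a}}M_{ll}$ tend to $0$ in $L^1$.*

*(c) If also $\|\boldsymbol u\|_\infty\le\zeta_n\sqrt m$, then the $\mathcal W_2$ distance between the law of $\langle\boldsymbol s,\boldsymbol u\rangle$ and $\mathcal N\big(0,\frac1m\sum_{l\in I_{\bar a}}u_l^2\big)$ tends to $0$.*

*Proof of Proposition 4.* Write $G,\nu,\kappa$ for $G_a,\nu_{\bar a},\kappa_{\bar a}$. Choose $k$ uniformly from $I_a$, independently of $\boldsymbol A$, and let $\mathcal F$ be the $\sigma$-field generated by $k$ and $\boldsymbol A^\circ$. Given $\mathcal F$, the objects $\boldsymbol z^\circ$ and $\boldsymbol J^\circ$ are fixed, while the removed entries keep their original law. By (14), Lemma 6 applies conditionally, with $\boldsymbol u=\boldsymbol z^\circ$ and $\boldsymbol M=\boldsymbol J^\circ$.

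*Step 1: one coordinate.* By (H1) and Theorem 8, $b_k^2$ is uniformly integrable as $n$ varies. By Lemma 6(a), so is $R^2$. Lemma 6(b) gives $\|\boldsymbol v\|_4=o_P(1)$ and $\chi=\kappa^\circ+o_P(1)$. Hence (21) and (15) yield

$$\boldsymbol\omega_k=G(b_k,\xi,\kappa^\circ)+o_P(1). \tag{24}$$

Since $\mathbb E\|\boldsymbol s\|^2\le C$, the bounds (20) show that the removal has a negligible effect on averages:

$$\frac1m\sum_l\|\boldsymbol\omega_l-\boldsymbol\omega_l^\circ\|^2=o_P(1),\qquad\text{and hence}\qquad|\nu-\nu^\circ|+|\kappa-\kappa^\circ|=o_P(1). \tag{25}$$

*Step 2: the input $\xi$ is nearly Gaussian.* By (20), $z_k^2$ is uniformly integrable. For every $B>0$,

$$\mathbb E\max_{l\in I_a}z_l^2\le B^2+|I_a|\;\mathbb E\big[z_k^2\,\mathbb I(|z_k|>B)\big],$$

so the left side is $o(m)$. This holds for both blocks, and therefore $\|\boldsymbol z^\circ\|_\infty/\sqrt m\le(\|\boldsymbol z\|_\infty+CR)/\sqrt m=o_P(1)$. Choose $\zeta_n\to0$ so slowly that $\|\boldsymbol z^\circ\|_\infty\le\zeta_n\sqrt m$ with probability tending to one. Lemma 6(c) then gives

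$$\Delta:=\mathcal W_2\big(\operatorname{Law}(\xi\mid\mathcal F),\ \mathcal N(0,(\nu^\circ)^2)\big)=o_P(1). \tag{26}$$

Both laws have second moment $(\nu^\circ)^2\le C$. So $\Delta$ is bounded, and $\mathbb E\Delta^2\to0$.

*Step 3: a second moment.* Put $f(b,\nu,\kappa)=\mathsf E\,F(G(b,\nu Z,\kappa))$. By (2) and (15), the following hold while the last two arguments stay in $[0,C]$:

- $f$ is pseudo-Lipschitz in $b$, with a uniform constant;
- $|f|\le C(1+b^2)$, and $f$ is $C(1+b^2)$-Lipschitz in $(\nu,\kappa)$.

By the first property, (H1) and (2), the average of $f(b_l,\nu,\kappa)$ over $l\in I_a$ differs from $\mathsf Ef(Y_a,\nu,\kappa)$ by $o(1)$, uniformly in $(\nu,\kappa)$. It therefore suffices to show that $U=o_P(1)$, where

$$U=\frac1{|I_a|}\sum_{l\in I_a}U_l,\qquad U_l=F(\boldsymbol\omega_l)-f(b_l,\nu,\kappa).$$

We compare $U$ with its counterpart $U^\circ$, which is $\mathcal F$-measurable. We compare $U_k$ with

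$$V=F\big(G(b_k,\xi,\kappa^\circ)\big)-f(b_k,\nu^\circ,\kappa^\circ).$$

By (14), $|U|+|U^\circ|\le C$. By (20) and (15), $|U_k|+|V|\le CR^2$. By (2), (24), (25) and the second property of $f$, both $U-U^\circ$ and $U_k-V$ are $o_P(1)$. Thus $UU_k-U^\circ V$ is uniformly integrable and $o_P(1)$, so it tends to zero in $L^1$. Since $k$ is uniform and $U$ depends only on $\boldsymbol A$,

$$\mathbb E\,U^2=\mathbb E[UU_k]=\mathbb E[U^\circ V]+o(1)=\mathbb E\big[U^\circ\,\mathbb E[V\mid\mathcal F]\big]+o(1). \tag{27}$$

Apply (2) and (15) to an optimal coupling of the two laws in (26). This gives $|\mathbb E[V\mid\mathcal F]|\le C(1+|b_k|)\Delta$. By Cauchy–Schwarz, $\mathbb E\,U^2\le C(\mathbb E\Delta^2)^{1/2}+o(1)\to0$. □

## 4 Proof of Auxiliary Lemmas

### 4.1 Proof of Lemma 3

An element $H$ minimizes $\mathcal E_0$ if and only if it minimizes the functional obtained by linearizing the first term of (7) at $H$. That functional can be minimized pointwise. By (8), $H=H^0$ therefore holds if and only if

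$$\beta\,(Z-H/\tau)\in\partial r_0(X_0+H)\quad\text{almost surely}, \tag{28}$$

with $\tau=\mathcal T(H)$ and $\beta=\mathcal B(H)$.

We have $\mathcal B(H^0)>0$. Indeed, otherwise (28) forces $H^0=-X_0$. Then $\mathsf E[ZH^0]=0$ and $\mathcal B(H^0)=\mathcal T(H^0)\ge\sigma$, a contradiction.

Now let $\tau,\beta$ be arbitrary positive numbers, and set $\tau_*=\tau$, $\alpha=\lambda/\beta$ and $\gamma=\rho\tau/\beta$. This parametrizes bijectively the positive triples satisfying (5). Multiplying (28) by $\tau/\beta$ shows that its unique solution is

$$H_{\tau,\beta}=\frac{\eta(X_0+\tau Z;\alpha\tau)}{1+\gamma}-X_0 .$$

Gaussian integration by parts gives

$$\mathsf E[ZH_{\tau,\beta}]=\frac{\tau}{1+\gamma}\,\mathsf P(|X_0+\tau Z|\ge\alpha\tau).$$

Equation (3) says that $\mathcal T(H_{\tau,\beta})=\tau$. Given this, equation (4) divided by $\alpha$ says that $\mathcal B(H_{\tau,\beta})=\beta$.

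If both equations hold, then $H_{\tau,\beta}=H^0$ by (28), so $(\tau,\beta)=(\mathcal T(H^0),\mathcal B(H^0))$. Conversely, for this positive pair, (28) gives $H_{\tau,\beta}=H^0$, so both equations hold. □

### 4.2 Proof of Lemma 6

Fix $\theta>0$. By (H2), truncating and centering the entries gives $\boldsymbol s=\boldsymbol s'+\boldsymbol s''$, where each of the two vectors has independent centered entries and

$$|s_l'|\le B/\sqrt m,\qquad\mathbb E(s_l')^2\le1/m,\qquad\mathbb E(s_l'')^2\le\theta^2/m .$$

The level $B$ depends on $\theta$ but not on $n$ or $k$. Expanding the powers,

$$\mathbb E\langle\boldsymbol s',\boldsymbol u\rangle^4\le\frac{3B^4\|\boldsymbol u\|^4}{m^2},\qquad\operatorname{Var}\langle\boldsymbol s',\boldsymbol M\boldsymbol s'\rangle\le\frac{2B^4\|\boldsymbol M\|_F^2}{m^2}. \tag{29}$$

(a) We have $\mathbb E\langle\boldsymbol s'',\boldsymbol u\rangle^2\le K^2\theta^2$. So for every $\theta$, the variables $\langle\boldsymbol s,\boldsymbol u\rangle$ lie within $L^2$ distance $K\theta$ of a family bounded in $L^4$. Their squares are therefore uniformly integrable.

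(b) Each of the $n+m$ rows of $\boldsymbol M$ has norm at most $K$. By (29), both $\mathbb E\|\boldsymbol M\boldsymbol s'\|_4^4$ and $\operatorname{Var}\langle\boldsymbol s',\boldsymbol M\boldsymbol s'\rangle$ are $O(1/m)$ for fixed $\theta$. The truncation errors satisfy

$$\|\boldsymbol M\boldsymbol s''\|_4\le K\|\boldsymbol s''\|,\qquad|\langle\boldsymbol s,\boldsymbol M\boldsymbol s\rangle-\langle\boldsymbol s',\boldsymbol M\boldsymbol s'\rangle|\le K\|\boldsymbol s''\|\big(\|\boldsymbol s\|+\|\boldsymbol s'\|\big).$$

Their expectations are at most $C\theta$, with $C$ independent of $\theta$. Since $\mathbb E\langle\boldsymbol s,\boldsymbol M\boldsymbol s\rangle=\frac1m\sum_{l\in I_{\bar a}}M_{ll}$, the claim follows on letting $n\to\infty$ and then $\theta\to0$.

(c) Take any sequence of admissible pairs $(k,\boldsymbol u)$. The variances of $\langle\boldsymbol s,\boldsymbol u\rangle$ are at most $K^2$, so it suffices to treat subsequences along which they converge. For every $\theta>0$, (H2) gives

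$$\sum_l\mathbb E\big[s_l^2u_l^2\,\mathbb I(|s_lu_l|>\theta)\big]\le K^2\max_l\mathbb E\big[ms_l^2\,\mathbb I(\sqrt m|s_l|>\theta/\zeta_n)\big]\longrightarrow0 .$$

By Theorem 7, the two laws in (c) have the same Gaussian weak limit. Their second moments converge to its variance, so by Theorem 8 both converge to it in $\mathcal W_2$. □

## 5 Useful Facts

**Theorem 7** (Central limit theorem [Bil95, Theorem 27.2]). *For each $n$, let $(\xi_{n,l})_l$ be finitely many independent centered variables. Suppose that $\sum_l\mathbb E\xi_{n,l}^2\to q\in[0,\infty)$ and that $\sum_l\mathbb E[\xi_{n,l}^2\,\mathbb I(|\xi_{n,l}|>\theta)]\to0$ for every $\theta>0$. Then $\sum_l\xi_{n,l}$ converges in law to $\mathcal N(0,q)$.*

The case $q=0$ is Chebyshev's inequality.

**Theorem 8** ([Vil03, Theorem 7.12]). *Let $\mu_n,\mu$ be probability measures on $\mathbb R$ with finite second moments. Then $\mathcal W_2(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly and $\int x^2\,d\mu_n\to\int x^2\,d\mu$. In that case $\sup_n\int_{|x|>B}x^2\,d\mu_n\to0$ as $B\to\infty$.*

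## References

[BC11] L. M. Briceño-Arias and P. L. Combettes, *A monotone+skew splitting model for composite monotone inclusions in duality*, SIAM J. Optim. **21** (2011), 1230–1250.

[Bel26] P. C. Bellec, *Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties*, arXiv:2611.21877 (2026).

[Bil95] P. Billingsley, *Probability and measure*, 3rd ed., Wiley, 1995.

[BK23] P. C. Bellec and T. Koriyama, *Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators*, arXiv:2312.13254 (2023).

[BM11] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory **57** (2011), 764–785.

[BM12] M. Bayati and A. Montanari, *The LASSO risk for Gaussian matrices*, IEEE Trans. Inf. Theory **58** (2012), 1997–2017.

[Cha10] S. Chatterjee, *Spin glasses and Stein's method*, Probab. Theory Related Fields **148** (2010), 567–600.

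[CMW23] M. Celentano, A. Montanari, and Y. Wei, *The Lasso with general Gaussian designs with applications to hypothesis testing*, Ann. Statist. **51** (2023); arXiv:2007.13716.

[DSL22] R. Dudeja, S. Sen, and Y. M. Lu, *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*, arXiv:2208.02753 (2022).

[EK13] N. El Karoui, *Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results*, arXiv:1311.2445 (2013).

[EK18] N. El Karoui, *On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators*, Probab. Theory Related Fields **170** (2018), 95–175.

[HS23] Q. Han and Y. Shen, *Universality of regularized regression estimators in high dimensions*, Ann. Statist. **51** (2023), 1799–1823.

[KM11] S. B. Korada and A. Montanari, *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Trans. Inf. Theory **57** (2011), 2440–2450.

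[MN17] A. Montanari and P.-M. Nguyen, *Universality of the elastic net error*, Proc. IEEE International Symposium on Information Theory, 2017, pp. 2338–2342; complete version dated July 3, 2017.

[MPV87] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin glass theory and beyond*, World Scientific, 1987.

[PH17] A. Panahi and B. Hassibi, *A universal analysis of large-scale regularized least squares solutions*, Advances in Neural Information Processing Systems **30**, 2017.

[RMS15] M. Ramezanali, P. P. Mitra, and A. M. Sengupta, *The cavity method for analysis of large-scale penalized regression*, arXiv:1501.03194 (2015).

[TAH18] C. Thrampoulidis, E. Abbasi, and B. Hassibi, *Precise error analysis of regularized M-estimators in high dimensions*, IEEE Trans. Inf. Theory **64** (2018), 5592–5628.

[Vil03] C. Villani, *Topics in optimal transportation*, American Mathematical Society, 2003.

[ZH05] H. Zou and T. Hastie, *Regularization and variable selection via the elastic net*, J. R. Statist. Soc. Ser. B **67** (2005), 301–320.

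[ZLTL26] T. Zhang, C. Louart, M. Tiomoko, and Z. Liao, *An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization*, arXiv:2611.27754 (2026).
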